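# Optimal History-Dependent Sampling Times for Semiparametric Longitudinal Regression with a Binary Markov Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The profile estimator of the generalized semiparametric regression model remains valid when the sampling times depend on the past. This paper asks which dependence makes it most precise. We consider a nonparametric baseline and a monitored binary exposure that follows a stationary Markov chain. The errors are exogenous and, apart from measurement error, have a completely monotone covariance on the link scale. Under exponential dropout, we prove a lower bound on the asymptotic variance over all non-anticipating strategies with a prescribed mean rate. For constant rates and $m$ expected visits per subject, an explicit strategy exceeds the bound by $O(m^{-1})$. The excess is reduced to $O(m^{-2})$ when the covariance has a finite slope at zero. As $m$ grows, optimal use of the exposure history replaces an arithmetic mean of the error spectrum by a geometric mean, and the gain can be arbitrarily large. For random intercept errors and constant rates that balance the two exposure states, the problem is solved exactly for every $m$ and every dropout distribution. In an example with three visits per subject, the variance is one fifth of that under Poisson sampling.

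**Key Words:** Bernstein function; Counting process; Optimal design; Profile estimating equation; Time-dependent covariate; Wiener–Hopf factorization; Working independence.

## 1 Introduction

Consider $n$ independent subjects. Subject $i$ has a response process $Y_i(t)$ and a binary exposure $Z_i(t)$, such as being on or off a treatment. Suppose that

$$\mu_i(t)=E\{Y_i(t)\mid Z_i(t)\}=g^{-1}\{\gamma(t)+\beta Z_i(t)\},\qquad i=1,\ldots,n,\tag{1}$$

where the link $g$ is known and the baseline $\gamma$ is unspecified. This is the model of Sun, Sun and Zhou (2013), henceforth SSZ, with the intercept as its only time-varying coefficient. The response is measured at irregular visits. Lin and Ying (2001) modelled the visit process. The profile estimators of Sun and Wu (2005) and SSZ need no such model, and they let the visits depend on earlier visits and covariates.

SSZ treat this dependence as something to be robust against, but it is also a design resource. In their asymptotic variance $A^{-1}\Sigma A^{-1}$, the factor $A$ depends on the visits only through their mean rate, while $\Sigma$ depends on their joint law. An investigator who monitors the exposure can therefore change $\Sigma$ without changing the expected number of visits at any time or exposure level. SSZ optimize the weight function when measurements are independent. We ask which sampling strategy is best when they are dependent. The question matters because working independence can be very inefficient for covariates that vary within subjects (Fitzmaurice (1995), Mancl and Leroux (1996)).

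Optimal design under correlated errors has mostly assumed that the regressors are known in advance. Hájek (1959) proved that systematic sampling is optimal for convex correlation functions when the inclusion probabilities are given. Sacks and Ylvisaker (1966), Bickel and Herzberg (1979) and Schoenfelder and Cambanis (1982) obtained asymptotically optimal fixed or random designs. Dette, Pepelyshev and Zhigljavsky (2016) matched the best linear unbiased estimator by attaching signs to the observations. For random time-varying exposures, Barrera-Gómez, Spiegelman and Basagaña (2013) optimized the numbers of subjects and of scheduled measurements. In those problems the visits do not react to a regressor that is revealed over time. To our knowledge, the optimum over reactive strategies has not been determined.

This paper makes two contributions, both for a stationary Markov exposure and exogenous errors with completely monotone covariance. First, under exponential dropout, it gives a lower bound over all non-anticipating strategies. For constant rates, among others, an explicit strategy attains the bound as the visits become frequent. The resulting variance is expressed through a geometric mean of the error spectrum. Second, it solves the problem exactly at any visit frequency for random intercept errors and balanced constant rates. Random intercept errors are those of the simulation study in SSZ.

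Several ingredients are borrowed. The lower bound uses the forward filtering of Hayashi and Sims (1983) and Hansen (1985), developed for optimal instruments, and the geometric mean arises from the Szegő–Kolmogorov formula. The factorization in Lemma 1 follows Rogers (1983). Randomized rounding of a cumulative rate is due to Madow (1949). The obstacle specific to design is that an instrument may have either sign, while a number of visits cannot be negative. We show that the optimal filter automatically has the required sign. Gatheral, Schied and Slynko (2012) proved a related positivity property for a deterministic problem of optimal trading.

Section 2 formulates the problem and constructs the strategy. Section 3 states the results, Section 4 gives numerical comparisons and Section 5 discusses the scope. The proofs are collected in the Appendix.

## 2 History-dependent sampling approach

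### 2.1 Preliminaries

We drop the subject index. The exposure $Z(t)$, $t\ge0$, is a right-continuous stationary Markov chain. It jumps from 0 to 1 at rate $kp$ and from 1 to 0 at rate $k(1-p)$, where $k>0$ and $0<p<1$. Put $p_1=p$, $p_0=1-p$, $v=p(1-p)$ and $\tilde Z=Z-p$. Let $\mathcal G_t$ contain the history of the exposure and the visits, together with any random numbers used by the investigator. We assume that $Z$ is Markov with respect to $\mathcal G_t$, so that visits neither affect nor anticipate it. Then

$$E\{\tilde Z(t)\mid\mathcal G_s\}=e^{-k(t-s)}\tilde Z(s),\qquad s\le t.\tag{2}$$

A *strategy* is a $\mathcal G_t$-adapted counting process $N^*$ of visits. Its *mean rate* $\alpha$ is defined by $E\{dN^*(t)\mid Z(t)=z\}=\alpha(t,z)\,dt$. Replicate measurements and visits at the instant of a switch are allowed; Proposition 2 shows that they can be avoided. Follow-up ends at $T=\min(C,\tau)$, where the dropout time $C$ is independent of $\mathcal G_\infty$.

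A strategy is *contemporaneous* if $E\{dN^*(t)\mid Z(s),s\ge0\}=\alpha(t,Z(t))\,dt$. This class contains Poisson sampling with an exposure-dependent rate and every random schedule drawn independently of $Z$. A strategy is *doubly stochastic* if, given $Z$ and some adapted random measure $\Lambda$, it is a Poisson process with mean measure $\Lambda$.

Let $\dot\mu=1/g'(\mu)$. For the $j$th measurement $Y_j$, taken at time $t_j$, put $e_j=\{Y_j-\mu(t_j)\}/\dot\mu(t_j)$. Given $\mathcal G_\infty$ and $C$, we assume that

$$E e_j=0,\qquad \operatorname{Cov}(e_j,e_l)=R(t_j-t_l)+\sigma^2I(j=l),\qquad R(s)=\int_{[0,\infty)}e^{-\rho|s|}\,\nu(d\rho),\tag{3}$$

where $\nu$ is a finite nonzero measure. The errors are thus additive for the identity link and multiplicative for the log link. The class (3) includes random intercepts, exponential correlation, long-memory covariances $(1+|s|)^{-d}$, and sums of these.

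### 2.2 The design criterion

A bounded optional process $a(t)$ with $E\{a(t)\,dN^*(t)\}=0$ will be called a *weight*. The centering is what eliminates $\gamma$ to first order. The estimating function $\sum_j a(t_j)e_j$ has sandwich variance $V(a)=\Sigma(a)/A(a)^2$, where $A(a)\neq0$ is assumed and

$$A(a)=E\int_0^T aZ\,dN^*,\qquad \Sigma(a)=\sigma^2E\int_0^Ta^2\,dN^*+Q(M).$$

Here $dM=a\,dN^*$ and

$$Q(M)=E\iint_{[0,T]^2}R(s-t)\,dM(s)\,dM(t).$$

Each weight function in SSZ gives such an $a$, and $V(a)$ is then the variance in their Theorem 1. Their recommended weight function is proportional to $1/\dot\mu$ under (3). It gives $a(t)=Z(t)-\bar z(t)$, where

$$\bar z(t)=\frac{p\,\alpha(t,1)}{p_0\alpha(t,0)+p_1\alpha(t,1)},\qquad c(t)=\frac{\alpha(t,0)\alpha(t,1)}{p_0\alpha(t,0)+p_1\alpha(t,1)}.$$

We use this weight unless stated otherwise and omit the argument $a$. Since $\{z-\bar z(t)\}\alpha(t,z)=c(t)(z-p)$,

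$$E\{\tilde Z(t)\,dM(t)\}=v\,c(t)\,dt,\qquad A=vE\int_0^Tc(t)\,dt,\qquad V=\frac{\sigma^2}{A}+\frac{Q(M)}{A^2}.\tag{4}$$

The design problem is to minimize $V$ over strategies with a given mean rate. Only $Q(M)$ can be changed.

### 2.3 The proposed strategy

Suppose that $C$ is exponential with rate $\eta>0$. Put $b=\eta/2$ and define the damped error spectrum

$$f(\omega)=\int_{-\infty}^{\infty}e^{i\omega s}R(s)e^{-b|s|}\,ds.$$

Lemma 1 shows that $f(\omega)=|\psi(b+i\omega)|^{-2}$ for a Bernstein function

$$\psi(x)=\psi_0+\psi_1x+\int_0^\infty(1-e^{-xs})\,\Pi(ds),\qquad \psi_0,\psi_1\ge0,\quad \Pi\ge0,\tag{5}$$

and that $1/\psi$ is the Laplace transform of a function $u\ge0$. Define

$$H(t)=\int_0^tu(s)e^{-ks}c(t-s)\,ds,\qquad U(t)=H(t)\tilde Z(t),$$

with $U(t)=0$ for $t<0$. Let

$$dM^\circ(t)=\psi_1\,dU(t)+\Big[\psi_0U(t)+\int_0^\infty\{U(t)-U(t-s)\}\,\Pi(ds)\Big]dt,\qquad d\Lambda(t)=\frac{dM^\circ(t)}{Z(t)-\bar z(t)}.\tag{6}$$

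If $H$ is nondecreasing, then $U(t)$ is the running maximum of $U$ when $Z(t)=1$ and the running minimum when $Z(t)=0$. Every term of $dM^\circ$ therefore has the sign of $Z-\bar z$, and $\Lambda$ is a nonnegative measure. It places a burst of visits at each switch if $\psi_1>0$. It also raises the rate according to the time recently spent in the other state.

We turn $\Lambda$ into visits in one of two ways.

- The *Poisson version* is the doubly stochastic strategy with mean measure $\Lambda$.
- The *rounded version* draws one uniform variable $\xi$ on $(0,1)$. By time $t$ it has made $\lfloor\Lambda_z(t)+\xi\rfloor$ visits in state $z$, where $\Lambda_z(t)=\int_0^tI(Z=z)\,d\Lambda$.

For a finite sum $R(s)=\sum_j\theta_j^2e^{-\rho_j|s|}$ with increasing $\rho_j$, the computation is algebraic. As a function of $\omega^2$, $f$ has zeros $-(r_j+b)^2$ with $\rho_j<r_j<\rho_{j+1}$. Then $\psi(x)$ is proportional to $\prod_j(x+\rho_j)/\prod_j(x+r_j)$, and its scale cancels from (6). For a single exponential, the strategy reduces to

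$$dM^\circ=dU+\rho U\,dt,\qquad H(t)=\int_0^te^{-(\rho+k)s}c(t-s)\,ds.\tag{7}$$

With $\alpha$ constant, the long-run fraction of visits made at switches is $k/(\rho+k)$.

## 3 Optimality of the sampling strategy

Condition A collects the assumptions of Section 2.1. Condition B specifies exponential dropout and $\tau=\infty$. Both are stated in the Appendix. For a fixed strategy, the criterion under Condition B is the limit of the finite-horizon criterion as $\tau\to\infty$, by dominated convergence.

### 3.1 Prescribed mean rates

**Theorem 1.** *Under Conditions A and B, every strategy with mean rate $\alpha$ has the following properties.*

*(a) Its variance satisfies*

$$V\ge V_*=\frac{\sigma^2}{A}+\frac{v}{A^2}\int_0^\infty e^{-\eta t}H(t)^2\,dt.$$

*(b) For every weight $a$,*

$$V(a)\ge\frac{\sigma^2}{A}+\frac{\eta}{v\,\psi(k+\eta)^2}.$$

**Theorem 2.** *Assume Conditions A and B. Suppose that $\bar z$ is constant in time and $H$ is nondecreasing. The latter holds if $c$ is nondecreasing, so both hold for constant rates. Then both versions of (6) have mean rate $\alpha$.*

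*(a) The Poisson version has $V=V_*+R(0)/A$. This is the minimum over doubly stochastic strategies with mean rate $\alpha$.*

*(b) If $R'(0+)$ is finite, the rounded version has*

$$V\le V_*+\frac{R(0)+2|R'(0+)|\,ET}{A^2}.$$

Multiplying $\alpha$ by $m$ multiplies $A$ by $m$ and leaves the second term of $V_*$ unchanged. The two versions are therefore within $O(m^{-1})$ and $O(m^{-2})$ of the minimum over all strategies.

The reason is as follows. $Q(M)$ is the integrated second moment of a filtered imbalance between exposed and unexposed visits. The mean rate fixes the regression of this imbalance on the current exposure. Strategy (6) removes all of its remaining variation.

### 3.2 Arithmetic and geometric means

We next find the smallest variance when the number of visits is unrestricted. Let $\zeta_1,\zeta_2$ be independent standard Cauchy variables, and let $E_1,E_2$ denote expectation over each. Put $F=f(b\zeta_1+k\zeta_2)$.

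**Theorem 3.** *Under Conditions A and B, the infimum of $(v/\eta)V$ over each class of strategies is as follows.*

| | Rates constant in time | Arbitrary rates |
|---|---|---|
| Contemporaneous strategies | $E_1E_2F$ | $\exp E_1\log E_2F$ |
| All strategies | $E_1\exp E_2\log F$ | $\exp E_1E_2\log F$ |

*The lower right entry is unchanged if the infimum is also taken over all weights.*

Each freedom replaces one arithmetic mean by a geometric mean. Freedom in the time profile acts on the frequencies generated by dropout. Freedom to use the exposure history acts on those generated by switching. Both improvements are strict, because $f$ is not constant. The last statement shows that, once the design is optimized, weights that depend on the past cannot improve on the profile estimator, even if they may be negative.

### 3.3 Arbitrary follow-up and an exact solution

For Markov errors, the dropout distribution can be arbitrary. Let $\chi(x)$ be the piecewise linear function that agrees with $x^2$ at the integers. Let $D(t)$ be the number of exposed visits minus the number of unexposed visits up to time $t$.

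**Theorem 4.** *Assume Condition A with $\tau<\infty$ and any distribution of $C$.*

*(a) If $R(s)=\theta^2e^{-\rho|s|}$ with $\rho\ge0$, then Theorems 1(a) and 2 hold with $H$ and $M^\circ$ as in (7) and*

$$V_*=\frac{\sigma^2}{A}+\frac{v\theta^2}{A^2}E\Big\{H(T)^2+2\rho\int_0^TH(t)^2dt\Big\}.$$

*(b) Suppose that $R\equiv\theta^2$ and $p_0\alpha(t,0)=p_1\alpha(t,1)=r$ for a constant $r$. Put $\delta(t)=r(1-e^{-kt})/k$. The minimum of $V$ over all strategies with this mean rate is*

$$\frac{\sigma^2}{A}+\frac{\theta^2}{4A^2}\sum_{z=0}^1p_z\,E\chi\{\delta(T)/p_z\},\qquad A=\frac{r\,ET}{2}.\tag{8}$$

*It is attained by making just the visits needed to maintain*

$$D(t)=\{2Z(t)-1\}\,\big\lfloor\delta(t)/p_{Z(t)}+\xi(t)\big\rfloor,\tag{9}$$

*where $\xi(t)$ is uniform on $(0,1)$ and is redrawn independently at each switch.*

Strategy (9) does not involve $\theta$, $\sigma$, $\tau$ or the dropout distribution. Under it, $ED(t)^2\le r^2/(vk^2)+1/4$ for all $t$. Under every contemporaneous strategy, $ED(t)^2$ grows at least linearly in $t$.

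### 3.4 Relation to the limit theory

SSZ assume that covariate paths have total variation bounded by a constant, which a Markov chain does not satisfy. We therefore verify directly that $V$ is a limiting variance, using a histogram smoother for brevity.

Divide $[0,\tau]$ into equal intervals $B$ of length $h\asymp n^{-1/3}$. Let $n_{zB}$ and $\bar Y_{zB}$ be the number and the mean of the measurements taken in $B$ at exposure $z$. Put

$$\hat\beta=\frac{\sum_Bw_B\{g(\bar Y_{1B})-g(\bar Y_{0B})\}}{\sum_Bw_B},\qquad w_B=\frac{n_{0B}n_{1B}}{n_{0B}+n_{1B}}.$$

For the identity link, this is exactly the profile least squares estimator with a piecewise constant baseline.

**Proposition 1.** *Assume Condition A with $\tau<\infty$. Let $g$ and $\gamma$ be twice continuously differentiable, with $g'>0$. Let $P(C\ge t)\alpha(t,z)$ be Lipschitz and positive on $[0,\tau]$. Suppose that $EN^*(B)^2=O(|B|)$ uniformly over intervals $B\subset[0,\tau]$. Then $n^{1/2}(\hat\beta-\beta)\to N(0,V)$ in distribution. The constant-rate strategies of Theorems 2 and 4 satisfy the condition on $EN^*(B)^2$.*

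SSZ also require the visits to have an intensity. This restriction does not change the infimum.

**Proposition 2.** *Assume Condition A and rates constant in time. For every strategy there are strategies with the same mean rate, each with a predictable intensity, whose values of $V$ converge to that of the given strategy.*

## 4 A numerical study

All values in this section come from closed formulas. For $R(s)=\theta^2e^{-\rho|s|}$, the entries of Theorem 3, divided by $\theta^2$, are as follows.

| | Rates constant in time | Arbitrary rates |
|---|---|---|
| Contemporaneous strategies | $\dfrac{2}{\rho+k+\eta}$ | $\dfrac{2\rho+2k+\eta}{(\rho+k+\eta)^2}$ |
| All strategies | $\dfrac{2(2\rho+\eta)}{(\rho+k+\eta)(2\rho+2k+\eta)}$ | $\dfrac{2\rho+\eta}{(\rho+k+\eta)^2}$ |

In both columns, using the history multiplies the variance by $(2\rho+\eta)/(2\rho+2k+\eta)$. This factor tends to zero as $k\to\infty$. For a random intercept, $p=1/2$ and two expected switches per subject, it equals $1/9$.

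Large gains also occur with few visits. We take the error variances and the horizon from the simulation study of SSZ: $R\equiv1$, $\sigma^2=0.25$ and $\tau=3.5$. Let there be no dropout, and set $p=1/2$, $k=2$ and $\alpha=6/7$. This gives three expected visits per subject, $A=3/4$ and $V=1/3+ED(\tau)^2/2.25$.

| Strategy | $ED(\tau)^2$ | $V$ |
|---|---|---|
| Poisson sampling | 5.204 | 2.646 |
| Three equally spaced visits with a random start | 3.407 | 1.847 |
| Lower bound (15) for contemporaneous strategies | 2.204 | 1.313 |
| Optimal strategy (9) | 0.428 | 0.524 |

Measurement error alone contributes 0.333 to each value of $V$.

## 5 Concluding remarks

The strategy requires the exposure to be observed between visits, as when treatment changes are recorded. Like other locally optimal designs, it depends on quantities that must be specified beforehand, here $p$, $k$, $\eta$ and the shape of $R$. A strategy computed from a wrong completely monotone $R$ still has the prescribed mean rate. Such an error therefore costs precision but not validity.

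Our bounds concern estimating functions whose weights use only the past and present. They do not cover generalized least squares, which also uses future exposures. That method is valid under (3), but not under the marginal model alone (Pepe and Anderson (1994)).

The sign argument in (6) uses both complete monotonicity and the fact that $Z$ has two values. We have not determined the optimum for smooth errors or for exposures with more levels. Outside Theorem 4(b), the minimum at a finite visit frequency is determined only up to the gaps in Theorem 2.

## 6 Appendix

**Condition A.** The exposure is the Markov chain of Section 2.1 with respect to a filtration $\mathcal G_t$ satisfying the usual conditions. The strategy $N^*$ is adapted, and its mean rate is bounded and is positive for $t>0$. The dropout time $C$ is independent of $\mathcal G_\infty$, and $ET>0$. Both $ET^2$ and $EN^*(T)^2$ are finite. The errors satisfy (3).

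**Condition B.** $C$ is exponential with rate $\eta=2b>0$, and $\tau=\infty$.

Write $\mathcal L$ for the Laplace transform and $*$ for convolution on $[0,\infty)$. Let $|M|$ be the total variation measure of $M$, and put $u_k(s)=u(s)e^{-ks}$.

We use two facts from Schilling, Song and Vondraček (2012, Theorems 6.10 and 7.3). First, a nonzero function is a complete Bernstein function if and only if its reciprocal is a Stieltjes function. The latter means that it has the form $d+\int_{[0,\infty)}(x+t)^{-1}\varsigma(dt)$ with $d\ge0$ and $\varsigma\ge0$. Second, the nonzero complete Bernstein functions are exactly the functions

$$\exp\Big\{d_0+\int_0^\infty\Big(\frac{t}{1+t^2}-\frac1{x+t}\Big)\vartheta(t)\,dt\Big\},\qquad d_0\in\mathbb R,\quad 0\le\vartheta\le1.$$

All such functions have the form (5).

**Lemma 1.** *For $R$ as in (3) and $b=\eta/2>0$, there are a Bernstein function $\psi$ and a locally square integrable $u\ge0$ such that $\mathcal Lu=1/\psi$ and*

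$$R(s-t)e^{-\eta(s\vee t)}=\int_{s\vee t}^\infty e^{-\eta x}u(x-s)u(x-t)\,dx.\tag{10}$$

*Moreover, for a standard Cauchy variable $\zeta$ and every $x\ge0$,*

$$|\psi(b+x+i\omega)|^{-2}=\exp E\log f(\omega+x\zeta).\tag{11}$$

**Proof of Lemma 1.** We have $f(\omega)=G(b^2+\omega^2)$, where

$$G(x)=\int\frac{2(\rho+b)}{x+\rho^2+2b\rho}\,\nu(d\rho)$$

is a Stieltjes function. Apply the exponential representation to $1/G$ and substitute $t=\rho^2+2b\rho$. This gives

$$\log\frac{f(0)}{f(\omega)}=2\operatorname{Re}\int_0^\infty\Big(\frac1{\rho+b}-\frac1{\rho+b+i\omega}\Big)\vartheta(\rho^2+2b\rho)\,d\rho.$$

Hence

$$\psi(x)=f(0)^{-1/2}\exp\int_0^\infty\Big(\frac1{\rho+b}-\frac1{\rho+x}\Big)\vartheta(\rho^2+2b\rho)\,d\rho$$

is a complete Bernstein function with $|\psi(b+i\omega)|^{-2}=f(\omega)$.

The Stieltjes function $1/\psi$ has no constant term, since $f(\omega)\to0$ as $\omega\to\infty$. Thus $1/\psi=\mathcal Lu$ with $u(t)=\int e^{-\rho t}\varsigma(d\rho)\ge0$. The function $\ell(t)=e^{-bt}u(t)$ is integrable, and its Fourier transform has squared modulus $f$, which is also integrable. Therefore $\ell\in L^2$ and

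$$\int_0^\infty\ell(t)\ell(t+s)\,dt=R(s)e^{-bs},\qquad s\ge0.$$

This is (10).

On $\operatorname{Re}x\ge b$, formula (5) gives $\psi(b)\le\operatorname{Re}\psi(x)\le|\psi(x)|=O(1+|x|)$. So $\log|\psi|$ is harmonic there, with at most logarithmic growth. It therefore equals the Poisson integral of its boundary values, which is (11). □

**Lemma 2.** *Let $M$ be an adapted signed random measure with $E|M|([0,T])^2<\infty$, and put $y(dt)=E\{\tilde Z(t)\,dM(t)\}/v$. For any $q\ge0$ for which the left side converges absolutely,*

$$E\Big\{\tilde Z(t)\int_{[0,t]}q(t-s)\,dM(s)\Big\}=v\int_{[0,t]}q(t-s)e^{-k(t-s)}\,y(ds).\tag{12}$$

*Under Condition B, with $S=u*dM$ and $H_y=u_k*y$,*

$$Q(M)=v\int_0^\infty e^{-\eta t}H_y(t)^2dt+\int_0^\infty e^{-\eta t}E\{S(t)-H_y(t)\tilde Z(t)\}^2dt.\tag{13}$$

**Proof of Lemma 2.** By (2), the optional projection of $\tilde Z(t)$ at time $s\le t$ is $e^{-k(t-s)}\tilde Z(s)$. An integrand may be replaced by its optional projection in the expected integral against an adapted measure (Dellacherie and Meyer (1982), VI.57). This proves (12).

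Independence of $C$ and (10) give

$$Q(M)=E\iint R(s-t)e^{-\eta(s\vee t)}\,dM(s)\,dM(t)=\int_0^\infty e^{-\eta t}ES(t)^2\,dt.$$

Fubini's theorem applies because $u\ge0$ and $Q(|M|)\le R(0)E|M|([0,T])^2$. By (12), $E\{S(t)\tilde Z(t)\}=vH_y(t)$ for almost every $t$. Since $E\tilde Z(t)^2=v$, expanding the square gives (13). □

**Proof of Theorem 1.** For the standard weight, (4) gives $y(dt)=c(t)\,dt$ and hence $H_y=H$. Part (a) follows from (13).

For a general weight, the centering gives $A(a)=v\,\mathcal Ly(\eta)$. By (13) and the Cauchy–Schwarz inequality,

$$Q(M)\ge v\eta\{\mathcal LH_y(\eta)\}^2=\frac{v\eta\{\mathcal Ly(\eta)\}^2}{\psi(k+\eta)^2}=\frac{\eta A(a)^2}{v\,\psi(k+\eta)^2}.$$

The centering also gives $A(a)=E\int_0^Ta(Z-\bar z)\,dN^*$. Hence $A(a)^2\le A\,E\int_0^Ta^2dN^*$. Adding the two bounds proves (b). □

**Proof of Theorem 2.** If $c$ is nondecreasing, so is $H=u_k*c$. In all cases $H$ is continuous, $H(0)=0$ and $H\le\sup c/\psi(k)$. Define

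$$\kappa(ds)=\psi_1\delta_0(ds)+\{\psi_0+\Pi(s,\infty)\}\,ds,$$

where $\delta_0$ is the unit mass at zero. Then $\mathcal L\kappa(x)=\psi(x)/x$, and Fubini's theorem shows that (6) is $dM^\circ=\kappa*dU$.

Let $J(t)$ count the switches up to time $t$. Then

$$|M^\circ|([0,t])\le\kappa([0,t])\{1+J(t)\}\sup H,\qquad \kappa([0,t])=O(1+t).$$

Since $\bar z\in(0,1)$ is constant, $E\Lambda([0,T])^2<\infty$. Taking Laplace transforms along each path gives $u*dM^\circ=U=H\tilde Z$ almost everywhere.

*Nonnegativity.* If $Z(t)=1$, then $U(t)=(1-p)H(t)\ge\max\{0,U(t-s)\}$ for all $s>0$. The continuous part of $dU$ is $(1-p)\,dH\ge0$, and a jump into state 1 has size $H(t)\ge0$. The signs are reversed when $Z(t)=0$. Thus $\Lambda\ge0$.

*Mean rate.* Since $EU=0$, we have $E\,dM^\circ=0$. Apply (12) with $q=u$ to get $u_k*y=H=u_k*c$. Uniqueness of Laplace transforms gives $y(dt)=c(t)\,dt$. These two facts imply

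$$E\{I(Z=1)\,dM^\circ\}=-E\{I(Z=0)\,dM^\circ\}=vc(t)\,dt.$$

Dividing by $z-\bar z$ yields $E\{I(Z=z)\,d\Lambda\}=p_z\alpha(t,z)\,dt$. Because $E\lfloor x+\xi\rfloor=x$, the state-$z$ visits of either version have conditional mean measure $\Lambda_z$ given $Z$. So both versions have mean rate $\alpha$. The last term of (13) vanishes for $M^\circ$, and hence

$$\sigma^2/A+Q(M^\circ)/A^2=V_*.$$

*(a)* For any doubly stochastic strategy with mean measure $\Lambda'$, the Poisson variance formula gives

$$Q(M)=R(0)A+Q\{(Z-\bar z)\,d\Lambda'\}.$$

The measure in the last term is adapted and has $y(dt)=c(t)\,dt$. By (13), that term is at least $Q(M^\circ)$, with equality for $\Lambda'=\Lambda$.

*(b)* Let $\Delta(t)=(M-M^\circ)([0,t])$. Then $E\{\Delta(t)\mid Z\}=0$, so $Q(M)=Q(M^\circ)+Q(d\Delta)$. Since $\operatorname{Var}\lfloor x+\xi\rfloor\le1/4$, the $L^2$ norm of $\Delta(t)$ is at most $(1-\bar z)/2+\bar z/2=1/2$.

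For any signed measure $K$, put $S_\rho(t)=\int_{[0,t]}e^{-\rho(t-s)}dK(s)$. Direct integration gives

$$\iint_{[0,T]^2}e^{-\rho|s-t|}\,dK(s)\,dK(t)=S_\rho(T)^2+2\rho\int_0^TS_\rho(t)^2\,dt.\tag{14}$$

For $dK=d\Delta$, we have $S_\rho(t)=\Delta(t)-\rho\int_0^te^{-\rho(t-s)}\Delta(s)\,ds$, which has $L^2$ norm at most 1. The expectation of (14) is therefore at most $1+2\rho ET$. Integrating against $\nu$ and using $\int\rho\,\nu(d\rho)=|R'(0+)|$ completes the proof. □

**Proof of Theorem 3.** By Theorems 1 and 2, the entries of the second row are obtained by minimizing

$$\mathcal R(c)=\frac{\int_0^\infty e^{-\eta t}(u_k*c)^2\,dt}{\eta\{\mathcal Lc(\eta)\}^2},$$

provided the minimum can be approached with $u_k*c$ nondecreasing. Indeed, take $\alpha(t,z)=mc(t)$ and let $m\to\infty$.

For constant $c$, Plancherel's identity and (11) give

$$\mathcal R(c)=E_1|\psi(b+k+ib\zeta_1)|^{-2}=E_1\exp E_2\log F.$$

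For arbitrary $c$, the Cauchy–Schwarz inequality gives $\mathcal R(c)\ge\psi(k+\eta)^{-2}$. By (11), this bound equals $\exp E_1E_2\log F$, since $b\zeta_1+k\zeta_2$ has the law of $(b+k)\zeta$.

To approach it, let $H_\epsilon(t)=1-e^{-t/\epsilon}$. Let $\kappa_k$ be the measure $\kappa$ associated with the Bernstein function $\psi(\cdot+k)$, and put $c_\epsilon=\kappa_k*H_\epsilon'$. This function is bounded and is positive for $t>0$. Laplace transforms show that $u_k*c_\epsilon=H_\epsilon$, which is nondecreasing. Moreover,

$$\mathcal R(c_\epsilon)=\frac{\int_0^\infty e^{-\eta t}H_\epsilon^2\,dt}{\eta\,\psi(k+\eta)^2\{\mathcal LH_\epsilon(\eta)\}^2}\longrightarrow\psi(k+\eta)^{-2}\qquad(\epsilon\to0).$$

Theorem 1(b) gives the statement about weights.

For a contemporaneous strategy, $E\{dM\mid Z\}=c\tilde Z\,dt$. Since $R$ is positive definite, Jensen's inequality gives

$$Q(M)\ge vE\iint_{[0,T]^2}R(s-t)e^{-k|s-t|}c(s)c(t)\,ds\,dt.\tag{15}$$

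Poisson sampling exceeds this bound by $R(0)A$, which is negligible as $m\to\infty$.

Now apply Lemma 1 to the covariance $R(s)e^{-k|s|}$. Its damped spectrum is $E_2f(\omega+k\zeta_2)$; denote its kernel by $u^\dagger$. By (10), the right side of (15) equals $v\int e^{-\eta t}(u^\dagger*c)^2dt$. Repeating the calculation of $\mathcal R$ with this spectrum and with $k=0$ gives the first row. □

**Proof of Theorem 4.** *(a)* Take $K=M$ in (14). By (12), $E\{S_\rho(t)\tilde Z(t)\}=vH(t)$ for every $t$. Hence $ES_\rho(t)^2\ge vH(t)^2$, and the lower bound follows from the independence of $T$. The same argument applies to $(Z-\bar z)\,d\Lambda'$.

The measure (7) is the measure (6) for any value of $\eta$, so it has the required sign and mean rate. It satisfies $S_\rho=H\tilde Z$ at all times, which gives equality. The proofs of Theorem 2(a) and (b) now apply unchanged.

*(b)* Here $\bar z=1/2$, $dM=dD/2$ and $Q(M)=\theta^2ED(T)^2/4$. For every strategy with the given rate, $ED(t)=0$ and $E\{\tilde Z\,dD\}=r\,dt$. Thus (12) with $q=1$ gives $E\{D(t)\tilde Z(t)\}=\delta(t)$. It follows that

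$$E\{D(t)\mid Z(t)=z\}=(2z-1)\,\delta(t)/p_z.$$

Since $D(t)$ is an integer, $D(t)^2=\chi\{D(t)\}$. The function $\chi$ is convex and even, so

$$ED(t)^2\ge\sum_zp_z\,\chi\{\delta(t)/p_z\}.$$

Equality holds for (9), because given $Z(t)$ it takes values in two adjacent integers and has the required mean.

It remains to check that (9) is a strategy with the given rate. Since $\delta$ is nonnegative and increasing, $D$ moves upward only in state 1 and downward only in state 0. Its moves can therefore be made by visits. Visits between switches contribute $\delta'(t)\,dt$ to $E\{I(Z=z)\,dN^*\}$. Switches into either state occur at rate $kv$ and require, on average, $\delta/p_0+\delta/p_1=\delta/v$ visits. The total rate is $\delta'+k\delta=r$, as required. □

**Proof of Proposition 1.** Let $\mu_z(t)=g^{-1}\{\gamma(t)+\beta z\}$ and $\lambda_z(t)=P(C\ge t)p_z\alpha(t,z)$. Let $m_{zB}$ be the $\lambda_z$-weighted average of $\mu_z$ over $B$. It differs from the midpoint value by $O(h^2)$, so $g(m_{1B})-g(m_{0B})=\beta+O(h^2)$.

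Put $G_{zB}=n_{zB}(\bar Y_{zB}-m_{zB})$. Both $G_{zB}$ and $n_{zB}-En_{zB}$ are centered, with variance $O(nh)$. Since $nh^2\to\infty$, Chebyshev's inequality and a union bound show that both are $o_p(nh)$ uniformly in $B$.

Let $\bar z_B=En_{1B}/E(n_{0B}+n_{1B})$. Taylor expansion of $g$ and of $w_B/n_{zB}$ gives

$$\sum_Bw_B(\hat\beta-\beta)=\sum_{B,z}(z-\bar z_B)\,g'(m_{zB})\,G_{zB}+O_p(h^{-1}+nh^2).$$

The remainder is $O_p(n^{1/3})$. The main term is a sum of $n$ independent, identically distributed, centered variables. Each converges in $L^2$ to the subject's $\sum_j\{Z(t_j)-\bar z(t_j)\}e_j$, which has variance $\Sigma$. Also

$$n^{-1}\sum_Bw_B\to\int_0^\tau\frac{\lambda_0\lambda_1}{\lambda_0+\lambda_1}\,dt=A$$

in probability. The central limit theorem proves the first claim.

For constant rates, $H'=cu_k$ is locally square integrable. Since $|dU|\le dH+H\,dJ$, it follows that $E|dU|(B)^2=O(|B|)$. Minkowski's inequality applied to $\kappa*dU$ gives the same bound for $\Lambda$. Both versions satisfy $EN^*(B)^2\le E\Lambda(B)^2+2E\Lambda(B)$.

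For (9), $N^*(B)$ is at most a constant times $I\{N^*(B)>0\}+J(B)$. The second moment of this sum is $O(|B|)$. □

**Proof of Proposition 2.** Postpone each visit by $\epsilon$ times an independent standard exponential variable. Cancel the visit if $Z$ switches during the wait. The resulting process has intensity $\epsilon^{-1}$ times the number of waiting visits. Its mean rate in state $z$ is

$$\alpha(z)\int_0^t\epsilon^{-1}\exp[-\{\epsilon^{-1}+k(1-p_z)\}s]\,ds.$$

This is at most $\alpha(z)$ and tends to $\alpha(z)$ as $\epsilon\to0$. Add Poisson visits at the missing rate. The sum has mean rate $\alpha$, and by projection it also has an intensity with respect to the history of visits and exposure alone.

The number of added visits before $T$ tends to zero in $L^2$. Almost surely, there are finitely many original visits before $T$ and none at $T$. For small $\epsilon$, none of them is cancelled or postponed beyond $T$. Since $R$ is continuous, $Q$ converges by dominated convergence, with bound $R(0)N^*(T)^2$. □
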